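\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}
\declaretheorem[name=Proposition]{proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gst}{\hat g_{\mathrm{st}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Bias-Variance Tradeoff\\
in the Binary Gumbel-Softmax Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gumbel-Softmax estimator differentiates through a binary random variable by smoothing it at a temperature $\tau$. Shekhovtsov showed that its bias is $O(\tau)$, that this improves to $O(\tau^2)$ for linear losses, and that its variance grows as $1/\tau$. The original proof expands the first and second moments in series. We give a shorter proof with no expansion. One integration by parts bounds the bias by the distance between the relaxed and the binary sample. The variance then follows from the bias, because the square of a Gumbel-Softmax estimator is $1/\tau$ times the Gumbel-Softmax estimator of another loss. The argument gives explicit bounds at every temperature and also covers the straight-through variant.
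\end{abstract}

\section{Introduction}

Training a model with stochastic binary units requires the derivative of an expected loss with respect to the logits of these units. The Gumbel-Softmax (GS), or Concrete, method~\cite{Jang,Maddison} estimates it by replacing the threshold that generates each unit with a sigmoid of temperature $\tau$. Lowering $\tau$ reduces the bias of the estimate and raises its variance.

Shekhovtsov~\cite{S21} determined the rates in this tradeoff. The bias is $O(\tau)$ in general and $O(\tau^2)$ for linear losses, while the variance grows as $1/\tau$~\cite[Propositions 1 and 2]{S21}. We refer to these statements together as the main theorem of that work. Its proof rewrites the mean as an integral over the relaxed sample $v\in(0,1)$ and finds the limit by dominated convergence. It then expands the noise density in powers of $\tau\logit(v)$, with coefficients from computer algebra, and integrates term by term. The substitution and the expansion are repeated for the second moment. Since $\logit(v)$ is unbounded, a complete proof along these lines also needs an estimate of the remainders.

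Later work finds the zero-temperature limit of a Rao-Blackwellized variant~\cite{S23}, or uses an expansion in $\tau$ to cancel the leading bias~\cite{Meng}. For a piecewise linear relaxation, Andriyash et al.~\cite{Andriyash} had earlier computed a related tradeoff in closed form. We know of no earlier proof of the main theorem that is shorter than the original.

\paragraph{Contribution}
We prove the main theorem from two identities. Let $x$ and $\tilde x$ be the binary and the relaxed sample generated by the same noise $z$ with density $s$, and let $\hat g[f]$ be the GS estimator for the loss $f$. Then
\begin{align*}
\text{bias of }\hat g[f]&=\int\big(f(\tilde x)-f(x)\big)\,s'(z)\dd z,\\
\tau\,\hat g[f]^2&=\hat g[h],\qquad\text{where } h'(v)=v(1-v)f'(v)^2 .
\end{align*}
The difference $\tilde x-x$ is concentrated within distance about $\tau$ of the threshold and is odd about it. So the first identity gives each of the two bias rates in one line. The second identity turns the variance statement into the bias statement for $h$. This removes the series, their remainders and the separate calculation of the second moment. For Lipschitz losses it also removes the passage to the limit under an integral.

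The first identity is the difference of two known score-function formulas, which Tucker et al.~\cite[Sec.~3]{REBAR} use to motivate a control variate. The formula for the binary sample also underlies the ARM estimator~\cite{ARM}. Gaining an order from symmetry is a classical step in kernel density estimation~\cite{Parzen}. What we add is the use of the first identity to bound the bias, and the reduction of variance to bias, which we have not seen elsewhere.

\paragraph{Outline}
Section~\ref{sec:background} sets up the notation. Section~\ref{sec:GS} states the main theorem as Propositions~\ref{prop:bias} and~\ref{prop:var}, followed by the other properties of GS and its straight-through variant considered in~\cite{S21}. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:sharp}, on which they do not depend, shows that the rates are sharp and recovers the expansions of~\cite{S21}. The studies of BayesBiNN and FouST in that work are not revisited.

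\section{Background}\label{sec:background}

Let $\sigma(z)=1/(1+e^{-z})$, and let the noise $z$ have the logistic density $s=\sigma'=\sigma(1-\sigma)$. From $s'=(1-2\sigma)s$ and $s''=(1-6s)s$ we get
\begin{equation}\label{eq:s}
|s'|,\ |s''|\ \le\ s\ \le\ \tfrac14 .
\end{equation}
For a logit $\eta\in\mathbb R$ and a temperature $\tau>0$, the binary and the relaxed sample are
\[
x=\one[z\le\eta],\qquad \tilde x=\sigma\big((\eta-z)/\tau\big).
\]
In terms of $t=z-\eta\ne0$, their difference is
\begin{equation}\label{eq:gap}
\tilde x-x=\frac{\sign(t)}{1+e^{|t|/\tau}},
\qquad\text{so it is odd in $t$ and}\quad |\tilde x-x|\le e^{-|t|/\tau}.
\end{equation}

A \emph{loss} is a function $f\colon[0,1]\to\mathbb R$ that is either differentiable everywhere, as in~\cite{S21}, or absolutely continuous. The second option admits kinks, which $\tilde x$ hits with probability zero. We write $L$ for the least constant such that
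\begin{equation}\label{eq:L}
|f(v)-f(y)|\le L\,|v-y|\qquad\text{for all } v\in[0,1],\ y\in\{0,1\}.
\end{equation}
It is finite for every differentiable loss, because the two difference quotients extend continuously to $[0,1]$. For an $M$-Lipschitz loss, $L\le M$.

The true gradient and its GS estimator are
\begin{align}
g[f]&=\frac{\mathrm d}{\mathrm d\eta}\E f(x)=s(\eta)\big(f(1)-f(0)\big),\label{eq:g}\\
\hat g[f]&=\frac{\partial}{\partial\eta}f(\tilde x)
=-\frac{\partial}{\partial z}f(\tilde x)
=\frac1\tau\,\tilde x(1-\tilde x)f'(\tilde x).\label{eq:GS}
\end{align}
The bias is $b[f]=\E\hat g[f]-g[f]$, and statements about it apply whenever the mean exists. The mean always exists for an absolutely continuous loss: $s\le\frac14$ and $\tilde x$ traverses $(0,1)$ monotonically, so
\begin{equation}\label{eq:abs}
\E\big|\hat g[f]\big|\le\frac14\int_0^1|f'(v)|\dd v .
\end{equation}
Integrals without limits are over $\mathbb R$.

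\section{Gumbel-Softmax and Its Straight-Through Variant}\label{sec:GS}

We begin with the bias.

\begin{restatable}{proposition}{PropBias}\label{prop:bias}
For all $\eta$ and all $\tau>0$, the bias satisfies $|b[f]|\le L\tau/2$. If $f$ is linear, then $|b[f]|\le L\tau^2/2$.
\end{restatable}
\noindent The proof is in Appendix~\ref{app:proofs}. In particular, the bias tends to zero with $\tau$. As $L$ is finite for every differentiable loss, this gives~\cite[Proposition 1]{S21} without assuming that $f'$ is continuous or bounded.

The variance is governed by the quantity
\[
A=\int_0^1 v(1-v)f'(v)^2\dd v,
\]
which is positive unless $f$ is constant.

\begin{restatable}{proposition}{PropVar}\label{prop:var}
If $f$ is $M$-Lipschitz, then for all $\eta$ and all $\tau>0$,
\[
\Big|\V\hat g[f]-\frac{s(\eta)A}{\tau}\Big|\le\frac{M^2}{4}.
\]
For any loss with $A<\infty$, we have $\tau\,\V\hat g[f]\to s(\eta)A$ as $\tau\to0$.
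\end{restatable}
\noindent The proof is in Appendix~\ref{app:proofs}. This gives~\cite[Proposition 2]{S21} together with its leading coefficient. The condition $A<\infty$ is implicit there, and the rate $O(1/\tau)$ fails without it (Appendix~\ref{app:sharp}).

The large variance comes from rare samples near the threshold.

\begin{restatable}{proposition}{PropTail}\label{prop:tail}
If $|f'|\le M$, then $|\hat g[f]|\le\frac M\tau e^{-|z-\eta|/\tau}$. For $0<\varepsilon\le M/\tau$, the event $|\hat g[f]|\ge\varepsilon$ has probability at most $\frac\tau2\log\frac{M}{\tau\varepsilon}$.
\end{restatable}
\noindent The proof is in Appendix~\ref{app:proofs}. This corresponds to~\cite[Propositions 3 and 4]{S21}, with one correction. The probability is stated there as $O(\tau\log\frac1\varepsilon)$, but the derivation omits the factor $1/\tau$ in~\eqref{eq:GS}. That rate is valid for the rescaled estimator $\tau\hat g[f]$, as our bound confirms. For $\hat g[f]$ itself, the $\tau$ inside the logarithm is needed (Appendix~\ref{app:sharp}).

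\paragraph{Straight-Through Variant}
The ST-GS estimator~\cite{Jang} takes the derivative of the loss at the binary sample:
\[
\gst[f]=\frac1\tau\,\tilde x(1-\tilde x)f'(x).
\]
As noted in~\cite[Appendix A]{S21}, this amounts to using a two-valued derivative in GS. Our bounds allow kinks, so they apply directly.

\begin{restatable}{proposition}{PropST}\label{prop:st}
Let $f$ be differentiable and $M=\max(|f'(0)|,|f'(1)|)$. Then
\[
\Big|\E\gst[f]-s(\eta)\frac{f'(0)+f'(1)}2\Big|\le\frac{M\tau}2,
\qquad
\Big|\V\gst[f]-s(\eta)\frac{f'(0)^2+f'(1)^2}{12\,\tau}\Big|\le\frac{M^2}4 .
\]
In particular, for quadratic $f$ the bias is at most $M\tau/2$ in absolute value.
\end{restatable}
\noindent The proof is in Appendix~\ref{app:proofs}. This gives~\cite[Proposition 5]{S21}.

\section{Conclusion}

The bias-variance tradeoff of the binary GS estimator follows from a single integration by parts.
\begin{itemize}
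\item The bias is the error of the forward pass, integrated against the derivative of the noise density. The width of this error gives the rate $\tau$, and its symmetry for linear losses gives $\tau^2$.
\item Up to the factor $1/\tau$, the second moment is the mean of GS for another loss. The rate of the variance and its leading coefficient therefore come from the bias bound.
\item ST-GS is GS for a piecewise linear loss and inherits both results.
\end{itemize}
As in~\cite{S21}, these statements concern one unit, with the rest of the model held fixed.

\begin{thebibliography}{10}
\small

\bibitem{Andriyash}
Andriyash, E., Vahdat, A., and Macready, B.
Improved gradient-based optimization over discrete distributions.
arXiv:1810.00116, 2018.

\bibitem{Jang}
Jang, E., Gu, S., and Poole, B.
Categorical reparameterization with Gumbel-Softmax.
In \emph{ICLR}, 2017.

\bibitem{Maddison}
Maddison, C.~J., Mnih, A., and Teh, Y.~W.
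The Concrete distribution: A continuous relaxation of discrete random variables.
In \emph{ICLR}, 2017.

\bibitem{Meng}
Meng, Z., Li, Z., et al.
TRIDENT: Breaking the hybrid-safety-physics coupling for provably safe multi-agent reinforcement learning.
arXiv:2606.18308, 2026.

\bibitem{Parzen}
Parzen, E.
On estimation of a probability density function and mode.
\emph{Annals of Mathematical Statistics}, 33(3):1065--1076, 1962.

\bibitem{Rudin}
Rudin, W.
\emph{Real and Complex Analysis}, 3rd edition.
McGraw-Hill, 1987.

\bibitem{S21}
Shekhovtsov, A.
Bias-variance tradeoffs in single-sample binary gradient estimators.
In \emph{GCPR}, 2021. arXiv:2110.03549.

\bibitem{S23}
Shekhovtsov, A.
Cold analysis of Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator.
In \emph{ICML}, PMLR 202:30931--30955, 2023.

\bibitem{REBAR}
Tucker, G., Mnih, A., Maddison, C.~J., Lawson, D., and Sohl-Dickstein, J.
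REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models.
In \emph{NeurIPS}, 2017.

\bibitem{ARM}
Yin, M. and Zhou, M.
ARM: Augment-REINFORCE-merge gradient for stochastic binary networks.
In \emph{ICLR}, 2019.

\end{thebibliography}

\appendix

\section{Gumbel-Softmax and Its Straight-Through Variant}\label{app:proofs}

\PropBias*
\begin{proof}
By~\eqref{eq:GS} and integration by parts,\footnote{We use the fundamental theorem of calculus for $F(z)=f(\tilde x)s(z)$, whose derivative $-\hat g[f]s+f(\tilde x)s'$ is integrable. The formula $F(d)-F(c)=\int_c^dF'$ holds if $F$ is absolutely continuous on $[c,d]$, and also if $F$ is differentiable everywhere with $F'$ integrable~\cite[Theorems 7.20 and 7.21]{Rudin}. This covers both kinds of loss.}
$\E\hat g[f]=\int f(\tilde x)s'(z)\dd z$. There are no boundary terms, since $f$ is bounded and $s(\pm\infty)=0$. Splitting at $z=\eta$ gives $\int f(x)s'(z)\dd z=f(1)s(\eta)-f(0)s(\eta)=g[f]$. Hence
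\begin{equation}\label{eq:bias}
b[f]=\int\big(f(\tilde x)-f(x)\big)\,s'(z)\dd z .
\end{equation}
By~\eqref{eq:s}--\eqref{eq:L},
\[
|b[f]|\le\frac L4\int e^{-|t|/\tau}\dd t=\frac{L\tau}2 .
\]
If $f$ is linear, then $f(\tilde x)-f(x)$ is odd in $t$ and integrates to zero. We may thus replace $s'(z)$ in~\eqref{eq:bias} by $s'(z)-s'(\eta)$, which is at most $|t|/4$ in absolute value by~\eqref{eq:s}. This gives
\[
|b[f]|\le\frac L4\int|t|\,e^{-|t|/\tau}\dd t=\frac{L\tau^2}2 .\qedhere
\]
\end{proof}

\PropVar*
\begin{proof}
Let $h(v)=\int_0^v w(1-w)f'(w)^2\dd w$, an absolutely continuous loss. By~\eqref{eq:GS} and~\eqref{eq:g}, we have $\tau\hat g[f]^2=\hat g[h]$ almost surely and $g[h]=s(\eta)A$. So $\hat g[f]$ has a finite second moment, and
\begin{equation}\label{eq:var}
\tau\,\V\hat g[f]-s(\eta)A=b[h]-\tau\big(\E\hat g[f]\big)^2 .
\end{equation}
If $f$ is $M$-Lipschitz, then $h$ is $\frac{M^2}4$-Lipschitz. By Proposition~\ref{prop:bias} and~\eqref{eq:abs}, the right side is at most $\tau M^2/8+\tau M^2/16\le\tau M^2/4$ in absolute value.

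In the general case $f$ and $h$ are still continuous on $[0,1]$. Dominated convergence in~\eqref{eq:bias} gives $b[f]\to0$ and $b[h]\to0$, so the right side of~\eqref{eq:var} tends to zero.
\end{proof}

This completes the proof of the main theorem.

\PropTail*
\begin{proof}
The first bound follows from~\eqref{eq:GS} and $\tilde x(1-\tilde x)\le|\tilde x-x|\le e^{-|t|/\tau}$. It confines the event $|\hat g[f]|\ge\varepsilon$ to the interval $|t|\le\tau\log\frac M{\tau\varepsilon}$, on which the noise density is at most $\frac14$.
\end{proof}

\PropST*
\begin{proof}
Let $\ell$ be a continuous loss with slope $f'(0)$ on $(0,\frac12)$ and slope $f'(1)$ on $(\frac12,1)$. Since $x=\one[\tilde x\ge\frac12]$, we have $\gst[f]=\hat g[\ell]$ almost surely. The loss $\ell$ is $M$-Lipschitz, with
\[
\ell(1)-\ell(0)=\frac{f'(0)+f'(1)}2,\qquad
\int_0^1v(1-v)\ell'(v)^2\dd v=\frac{f'(0)^2+f'(1)^2}{12}.
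\]
Apply Propositions~\ref{prop:bias} and~\ref{prop:var} to $\ell$. For quadratic $f$ the derivative is linear, so $\frac12(f'(0)+f'(1))=f(1)-f(0)$.
\end{proof}

\section{Sharpness of the Rates}\label{app:sharp}

\paragraph{Bias}
Suppose $L<\infty$ and put $r(u)=f(\sigma(u))-f(\one[u\ge0])$, so that $|r(u)|\le Le^{-|u|}$. With $z=\eta-\tau u$, identity~\eqref{eq:bias} reads $b[f]=\tau\int r(u)\,s'(\eta-\tau u)\dd u$. Since $|s'''|=|(1-12s)s'|\le\frac12$ and $\int u^2e^{-|u|}\dd u=4$, Taylor's theorem gives
\begin{equation}\label{eq:expansion}
\Big|\,b[f]-\tau s'(\eta)\int r(u)\dd u+\tau^2s''(\eta)\int u\,r(u)\dd u\,\Big|\le L\tau^3 .
\end{equation}
For Lipschitz $f$, integration by parts on each half-line turns the two integrals into $-\int_0^1f'(v)\logit(v)\dd v$ and $-\frac12\int_0^1f'(v)\logit^2(v)\dd v$. So~\eqref{eq:expansion} is the bias expansion of~\cite[Appendix A]{S21} with an explicit remainder. Applied to $h$, it yields the expansion of the second moment given there.

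For $f(v)=v(1-v)$ we have $r=s$, and $b[f]=s'(\eta)\tau+O(\tau^3)$. For $f(v)=v$ we have $\int r=0$ and $\int u\,r(u)\dd u=-2\int_0^\infty\frac{u}{1+e^u}\dd u=-\frac{\pi^2}6$, and $b[f]=\frac{\pi^2}6s''(\eta)\tau^2+O(\tau^3)$. Neither exponent in Proposition~\ref{prop:bias} can therefore be improved.

\paragraph{Variance}
Suppose $A=\infty$, and let $h_n(v)=\int_0^v\min\{n,\,w(1-w)f'(w)^2\}\dd w$. By Proposition~\ref{prop:bias},
\[
\tau\,\E\big[\hat g[f]^2\big]\ \ge\ \E\hat g[h_n]\ \ge\ s(\eta)h_n(1)-n\tau/2 .
\]
Since $h_n(1)\to\infty$, the left side tends to infinity as $\tau\to0$. The mean, where it exists, is bounded uniformly in $\tau$ by~\eqref{eq:bias}. So the variance is not $O(1/\tau)$, and Proposition~\ref{prop:var} covers every loss for which that rate holds.

\paragraph{Probability of a Large Gradient}
For $f(v)=v$ we have $\hat g[f]\ge e^{-|t|/\tau}/(4\tau)$, so $\hat g[f]\ge\varepsilon$ whenever $|t|\le\tau\log\frac1{4\tau\varepsilon}$. For any fixed $\varepsilon$, this interval has probability asymptotic to $2s(\eta)\,\tau\log\frac1\tau$ as $\tau\to0$. This matches the order of the bound in Proposition~\ref{prop:tail}.

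\end{document}
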